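# Macroscopic states of vertex cover and two-body Ising models on random graphs: The reweighting parameter is finite at every connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the low-lying states of the vertex cover problem on random graphs with $N$ vertices and any fixed connectivity $c$. Two covers count as different states when every direct path between them crosses a barrier larger than $\eta N$, with $\eta>0$ fixed. We prove that for fixed $t\ge1$, with probability at least $1-\exp(-t)-o(1)$, at most $\exp[Y(k+t)]$ states lie within $k$ of the minimum, simultaneously for all $k$. The constant $Y$ depends only on $c$ and $\eta$. Hence the number of macroscopic ground states is bounded in probability, and the reweighting parameter is finite at each resolution $\eta$. The same holds for every Ising model with bounded, independent two-body couplings on these graphs. The proof rests on a result for bounded $K$-body couplings and finite spin alphabets: for $k$ up to a small multiple of $N$, all configurations within $k$ of the ground state are described by $\exp[Y(k+t)]$ approximate solutions of the zero-temperature cavity equations. For vertex cover at large $c$, exponential growth does occur when $k$ is a small multiple of $N$.

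## I. Introduction

The zero-temperature cavity method [1] makes two assumptions about a frustrated system on a sparse random graph. The first is that the low-lying configurations group into states, each associated with a solution of the cavity equations. The second is that the number of states at energy $k$ above the ground state grows like $\exp(yk)$.

The reweighting parameter $y$ need not be finite. In random $K$-sat with large $K$, and in colouring with many colours, there is a range of connectivities in which the ground states themselves split into exponentially many regions separated by extensive barriers [2]. This is a $y=\infty$ glass phase.

We ask whether such a phase can occur in the vertex cover problem. Let $G$ have $N$ vertices, each pair being joined with probability $c/(N-1)$. A vertex cover is a set of vertices meeting every edge, and its complement is an independent set. The minimum cover size divided by $N$ converges in probability to a constant $x_c(c)$ [3]. For $c\le\mathrm e$ this constant is given by the replica-symmetric formula of Weigt and Hartmann [4,5].

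For $c>\mathrm e$, Zhou [6] found that the one-step cavity solution has negative complexity at $y=\infty$. He located the ground state at a finite $y$ instead. He suggested that vertex cover has no $y=\infty$ glass phase, and that covers within $O(1)$ of the minimum are very scarce. He also gave evidence that the one-step solution is not exact, so the calculation does not decide the question even heuristically. Simulations by Barthel and Hartmann [7] later found few ground-state clusters.

Rigorous work on this landscape mostly concerns large connectivity. There, independent sets well below the maximum size are known to shatter [8]. On regular graphs of large degree, the optimum has been determined by counting clusters [9], and the formula for its density has been extended to all degrees $d\ge20$ [10]. At arbitrary connectivity, the Mézard–Parisi formula is now proved for several diluted models [11], but it determines the free energy and does not count states.

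The closest result to ours is that of Coja-Oghlan and Perkins [12]. They decompose most of a positive-temperature Gibbs measure into a few Bethe states. Such a decomposition ignores states of negligible Gibbs weight. It therefore cannot exclude exponentially many ground states of low internal entropy.

The present work treats all low-lying configurations, at every connectivity, down to energy differences of order one. We prove an approximate form of the first cavity assumption for general diluted models. For two-body Ising models we prove the upper bound in the second. This establishes Zhou's suggestion for macroscopic states, with no hypothesis on the pattern of replica symmetry breaking.

We use the pinning argument of [13], in the way it is applied to random graphs in [12]. We also borrow the short fingerprints of the container method [14], and the classical closure properties of two-variable Boolean constraints [15]. Two further devices give the order-one precision. One is a partition function that sums over a bounded number of spins and maximises over all others. The other is a partial resampling of the graph, which weakens its dependence on an arbitrarily chosen ground state.

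Section II defines the energy functional and states the results. Section III constructs the cavity fields. Section IV proves the upper bounds, and Section V proves the lower bound at large $c$. Section VI discusses what remains open.

## II. The energy functional and its states

Fix $c>0$ and integers $K,q\ge2$. Each vertex $i$ carries a spin $\sigma_i\in[q]=\{1,\dots,q\}$ and a deterministic function $\psi_i:[q]\to[0,1]$. Each $K$-subset $e$ of the vertices is an edge independently with probability $c/\binom{N-1}{K-1}$. The edges carry independent functions $\psi_e:[q]^e\to[0,1]$, drawn from an arbitrary common law. The symbol $G$ includes these functions, and $d_i$ is the degree of $i$. The energy and its low-lying set are

$$H(\sigma)=\sum_i\psi_i(\sigma_i)+\sum_e\psi_e(\sigma_e),\qquad \Omega(k)=\{\sigma:H(\sigma)\le H_{\min}+k\}.\tag{1}$$

For vertex cover, $K=q=2$, and $H$ is the number of covered vertices plus the number of uncovered edges. Its minimum is the minimum cover size. The functional of [6] at penalty $\lambda=1$ is $2H-N$, and other penalties fit (1) after rescaling. The case $K=q=2$ also contains Max-Cut, Max-2-sat and the $\pm J$ spin glass.

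### Cavity fields

A *bias system* $u$ consists of functions $u_{e\to i}:[q]\to[0,1]$, one for each edge $e$ and each $i\in e$. It defines the local energies

$$h_i=\psi_i+\sum_{e\ni i}u_{e\to i},\qquad h_e(\sigma_e)=\psi_e(\sigma_e)+\sum_{i\in e}(h_i-u_{e\to i})(\sigma_i).$$

Write $\hat h=h-\min h$. The zero-temperature cavity equations state that every residual

$$R_e=\max_{i\in e,\ a\in[q]}\Big|\min_{\sigma_e:\,\sigma_i=a}\hat h_e(\sigma_e)-\hat h_i(a)\Big|$$

vanishes. We measure how well $u$ describes a configuration by

$$\Delta_u(\sigma)=\sum_i(1+d_i)\hat h_i(\sigma_i)+\sum_e\big[\hat h_e(\sigma_e)+R_e\big].\tag{2}$$

Thus $\Delta_u(\sigma)=0$ exactly when $u$ solves the cavity equations and $\sigma$ minimises all its local energies.

Let $E_u=\sum_e\min h_e-\sum_i(d_i-1)\min h_i$ be the Bethe energy. Direct substitution gives the usual reparametrisation identity [16],

$$H(\sigma)-E_u=\sum_e\hat h_e(\sigma_e)-\sum_i(d_i-1)\hat h_i(\sigma_i).\tag{3}$$

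In particular $|H(\sigma)-E_u|\le\Delta_u(\sigma)$.

**Theorem 1.** *For every $c,K,q$ and $\eta>0$ there are $Y<\infty$ and $\delta>0$, depending only on these four parameters, with the following property. Fix an integer $t\ge1$. With probability at least $1-\exp(-t)-o(1)$, for every integer $0\le k\le\delta N$ there is a set of at most $\exp[Y(k+t)]$ bias systems such that each $\sigma\in\Omega(k)$ satisfies $\Delta_u(\sigma)\le\eta N$ for one of them.*

### States

Let $K=q=2$. A *direct path* from $\sigma$ to $\sigma'$ flips the spins on which they differ, one at a time and once each. Similar paths are used numerically in [7]. We call $\sigma$ and $\sigma'$ *$\eta$-linked* if, along some direct path, the energy never exceeds $\max\{H(\sigma),H(\sigma')\}+\eta N$.

Let $\mathcal N_\eta(k)$ be the largest number of configurations in $\Omega(k)$ of which no two are $\eta$-linked. This is the number of states at resolution $\eta$. It also bounds the number of valleys whose mutual barriers exceed $\eta N$ when arbitrary paths are allowed.

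A direct path between two vertex covers can be made to pass through covers only, at an additional cost of at most one. Before uncovering a vertex, we cover its uncovered neighbours, all of which were due to be covered later. After each step of the original path, every vertex covered ahead of time accounts for a different uncovered edge of that path.

**Theorem 2.** *Let $K=q=2$. For every $c$ and $\eta>0$ there is $Y=Y(c,\eta)<\infty$ such that, for each fixed integer $t\ge1$, with probability at least $1-\exp(-t)-o(1)$,*

$$\mathcal N_\eta(k)\le\exp[Y(k+t)]\qquad\text{for all integers }k\ge0.\tag{4}$$

Rounding up and doubling $Y$ extends (4) to real $t\ge1$. On the event (4), every family $\mathcal F$ of pairwise unlinked configurations satisfies

$$\sum_{\sigma\in\mathcal F}\exp\{-y[H(\sigma)-H_{\min}]\}\le\frac{\exp(Yt+y)}{1-\exp(Y-y)}\qquad(y>Y).\tag{5}$$

So the reweighted free energy density of these states already equals the ground-state energy density $\epsilon_0$ at finite $y$. Their complexity, the logarithm of their number divided by $N$, obeys $\Sigma_\eta(\epsilon)\le Y(\epsilon-\epsilon_0)$ as $N\to\infty$.

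For vertex cover there is a more concrete description. A *pattern* $(B,M)$ consists of a vertex set $B$ and a matching $M$ of $G$ disjoint from $B$. It prescribes that:

- each vertex of $B$ is uncovered;
- each edge of $M$ has exactly one covered end;
- every other vertex is covered.

Descriptions by frozen vertices and matched pairs appear in [9,17].

**Theorem 3.** *For every $c$ and $\eta>0$ there is $Y=Y(c,\eta)<\infty$ with the following property. Fix an integer $t\ge1$. With probability at least $1-\exp(-t)-o(1)$, for every integer $k\ge0$ there are at most $\exp[Y(k+t)]$ patterns such that each vertex cover within $k$ of the minimum violates at most $\eta N$ prescriptions of one of them.*

The exponential order in (4) cannot be lowered in general.

**Theorem 4.** *Consider vertex cover with $c$ sufficiently large. There are $\eta,\delta_0>0$ such that, for each fixed $\delta\in(0,\delta_0)$, we have $\mathcal N_\eta(\delta N)\ge\exp(\delta N)$ with probability tending to one.*

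## III. The zero-temperature cavity formalism

In this section and the next, constants in $O(\cdot)$ depend only on $c,K,q$. Put $\kappa=1+\mathbb E(1+\mathrm{Poisson}(c))^4$, and let $\mathcal T$ be the event

$$\sum_i(1+d_i)^4\le\kappa N.$$

The law of large numbers for the degrees gives $\mathbb P(\mathcal T)\to1$.

For any bias system, $\hat h_i\le1+d_i$, while $\hat h_e$ and $R_e$ are at most $1+\sum_{i\in e}d_i$. On $\mathcal T$, the sum (2) therefore has $O(N)$ terms, and the squares of their largest possible values add up to $O(N)$. Two applications of the Cauchy–Schwarz inequality show that the terms involving any given set of $b$ vertices contribute at most

$$O\big(N(b/N)^{1/4}\big).\tag{6}$$

The main step of the paper is the following.

**Proposition 5.** *For every $\eta>0$ there are integers $T,\Lambda$ and a number $\delta\in(0,1)$, depending only on $c,K,q,\eta$, with the following property. Let $k\ge0$ and $t\ge1$ be integers with $S:=T+k+t\le\delta N$. There is a randomised procedure that produces from $G$ a list of at most $q^{(\Lambda+1)S}$ bias systems, such that*

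$$\mathbb E\Big[\min_{u\in\mathrm{list}}\Delta_u(\sigma(G))\ \Big|\ \mathcal E\Big]\le\eta N$$

*for every event $\mathcal E\subseteq\mathcal T$ determined by $G$ with $\mathbb P(\mathcal E)\ge\exp(-t)$, and every measurable choice $\sigma(G)\in\Omega(k)$.*

The proof occupies the rest of this section. The constants are chosen in the order $\varepsilon,D,y,\Lambda,T,\delta$. The first and last are small and the others are large. It is essential that $\Lambda$ does not depend on $T$.

### A. The list

Put $L=\Lambda S$. Choose independently and uniformly

$$s\in\{0,\dots,S-1\},\qquad \ell\in\{0,\dots,L-1\},\qquad r\in\{0,\dots,T-1\},$$

together with vertices $V_1,\dots,V_L$ and $U_1,\dots,U_T$.

To *resample* a vertex means to redraw, from the original law, the presence and the function of every $K$-subset containing it. Starting from $G$, resample $s$ independent uniform vertices in turn. Call the result $G'=G_s$.

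Let $U=\{U_1,\dots,U_T\}$. For a graph $\Gamma$ and a set $A$ of configurations, define

$$Z_\Gamma(A)=\sum_{w\in[q]^U}\ \max_{\tau\in A,\ \tau_U=w}\exp[-yH_\Gamma(\tau)],\tag{7}$$

where an empty maximum is zero. We abbreviate $Z=Z_{G'}$. This set function is monotone and subadditive, and it is additive over the values of spins in $U$. For any vertex set $X$,

$$\max_aZ_\Gamma(A\cap\{\tau_X=a\})\le Z_\Gamma(A)\le q^{|X|}\max_aZ_\Gamma(A\cap\{\tau_X=a\}).\tag{8}$$

Now let $A$ be any nonempty set obtained by prescribing the spins at $V_1,\dots,V_\ell$ and $U_1,\dots,U_r$. For $a\in[q]^X$ put

$$F_{\Gamma,X}(a)=-\frac1y\ln\frac{Z_\Gamma(A\cap\{\tau_X=a\})}{Z_\Gamma(A)}\in[0,\infty].$$

For each edge $e$ of $G'$ define

$$\phi_{j\to e}=F_{G'-e,\,j}-\min F_{G'-e,\,j},\qquad u_{e\to i}(a)=\min_{\tau_e:\,\tau_i=a}\Big[\psi_e(\tau_e)+\sum_{j\in e\setminus i}\phi_{j\to e}(\tau_j)\Big].\tag{9}$$

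These biases lie in $[0,1]$. We keep them on the edges of $G$ that contain no resampled vertex, and use zero biases on the other edges of $G$. The list consists of the systems obtained from all such sets $A$. There are at most $q^{L+T}\le q^{(\Lambda+1)S}$ of them.

From now on $G$ is conditioned on $\mathcal E$, and $\sigma=\sigma(G)$. We single out one member of the list. The *fingerprint* of $\sigma$ is $x=(\sigma_{V_1},\dots,\sigma_{V_L})$. Put

$$A_m=\{\tau:\tau_{V_j}=x_j\text{ for }j\le m\},\qquad B_z=\{\tau:\tau_{U_j}=z_j\text{ for }j\le r\}.$$

Draw $z\in[q]^r$ with probability $Z(A_\ell\cap B_z)/Z(A_\ell)$. Let $A=A_\ell\cap B_z$, and let $u$ be the corresponding bias system. It suffices to bound $\mathbb E\Delta_u(\sigma)$.

### B. Good vertices

For a vertex $i$, let $W$ be its set of neighbours in $G'$. Let $G'_i$ be $G'$ with the edges at $i$ deleted. Define a probability distribution on $[q]^W$ by

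$$\pi(b)\propto Z_{G'_i}(A\cap\{\tau_W=b\}),$$

with marginals $\pi_j$. Put $\rho=[q^{-1}\exp(-y(1+D))]^{(K-1)D}$. We write $\mathrm{KL}$ for relative entropy, and call $i$ *good* if the following four conditions hold.

1. Neither $i$ nor any of its neighbours in $G$ or $G'$ is a resampled vertex, a $U_j$ or a $V_j$.
2. In $G'$, the vertex $i$ and its neighbours have degree at most $D$.
3. $Z(A\cap\{\tau_i=\sigma_i\})\ge Z(A)/2$.
4. The edges of $G'$ at $i$ meet only in $i$, and $\mathrm{KL}(\pi\,\|\prod_j\pi_j)\le\rho^2/2$.

We shall show that a uniformly random vertex is good with probability at least $1-4\varepsilon$.

The graph $G'$ can be realised by copying the $K$-subsets that meet a resampled vertex from an independent, unconditioned graph $\tilde G$. Thus $G'\subseteq G\cup\tilde G$. In this union the expected average of $(1+\text{degree})^2$ is $O(1)$. The resampled vertices, the $U_j$ and the $V_j$ are uniform and independent of the union.

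It follows that condition 1 fails with probability $O((S+L+T)/N)=O(\Lambda\delta)$, and condition 2 with probability $O(1/D)$. The choices of $D$ and $\delta$ make each at most $\varepsilon$.

For condition 3 we may take the random vertex to be $V_{\ell+1}$, which has not been used in defining $A$. Additivity over $z$ gives

$$\mathbb E_z\Big[1-\frac{Z(A_{\ell+1}\cap B_z)}{Z(A_\ell\cap B_z)}\Big]=1-\frac{Z(A_{\ell+1})}{Z(A_\ell)}\le\ln\frac{Z(A_\ell)}{Z(A_{\ell+1})}.$$

The average over $\ell$ telescopes. Since $\sigma\in A_L$,

$$\ln\frac{Z(A_0)}{Z(A_L)}\le T\ln q+y\,[H_{G'}(\sigma)-\min H_{G'}].$$

The bracket is at most $k$ plus the numbers of edges of $G$ and of $\tilde G$ that meet a resampled vertex. Its mean is $O(S)$. By Markov's inequality, condition 3 fails with probability $O(yS/L)=O(y/\Lambda)$. We choose $\Lambda$ to make this at most $\varepsilon$.

### C. Factorisation

It remains to bound the probability of the event $\mathcal B_i$ that $i$ has degree at most $D$ in $G'$ and condition 4 fails. The difficulty is that $x$ and $\mathcal E$ depend on the graph, so the neighbours of $i$ need not be uniformly distributed.

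Let $P_s$ be the law of $(G_s,V,x)$. Let $P_s^i$ be the law obtained from it by resampling $i$. Under either law we generate $\ell,r,U,z$ from the triple by the rules above.

*Step 1: $P_s$ and $P_s^i$ have bounded relative entropy on average.* Let $Q$ be the law under which the graph is unconditioned, $V$ and $x$ are uniform, and the three are independent. Then

$$\mathrm{KL}(P_0\|Q)=\ln\frac1{\mathbb P(\mathcal E)}+L\ln q\le S(1+\Lambda\ln q).$$

The chain rule gives

$$\mathrm{KL}(P_s\|Q)=\mathrm{KL}(P_s\|P_s^i)+\mathrm{KL}(P_s^i\|Q).$$

Moreover $P_{s+1}=N^{-1}\sum_iP_s^i$. By convexity, $\mathrm{KL}(P_{s+1}\|Q)$ is at most the average over $i$ of the last term. Summing over $s$ yields

$$\frac1{SN}\sum_{s<S}\sum_i\mathrm{KL}(P_s\|P_s^i)\le1+\Lambda\ln q.\tag{10}$$

*Step 2: $P_s^i(\mathcal B_i)\le C_1/T$, where $C_1=C_1(K,q,D,y)$.* Work under $P_s^i$. Condition on $G'_i$, on $A_\ell$, and on the degree $d\le D$ of $i$. Put $n=(K-1)d$.

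List in random order the $n$ other members of the edges at $i$. This sequence $W$ is within total variation distance $O(n^2/N)$ of $n$ independent uniform vertices. In particular it has a repeated entry with probability $O(n^2/N)$.

Let $Z^+$ be the function (7) for $G'_i$, with $U\cup W$ in place of $U$. The terms of $Z^+(A_\ell)$, once normalised, define a law for the spins at $U_1,\dots,U_T,W_1,\dots,W_n$. Call these spins $X_1,\dots,X_{T+n}$. The conditional law of the last $n$ of them, given $(X_1,\dots,X_r)=z$, is exactly $\pi$.

On every set of configurations we have $Z\le Z^+\le q^n\exp(yD)Z$. The probability of each $z$ is therefore at most $q^n\exp(yD)$ times the probability that $(X_1,\dots,X_r)=z$. At the cost of this factor we draw $z$ from the latter law. At the further cost $O(n^2/N)$ we take the entries of $W$ to be independent and uniform.

The $T+n$ vertices are now exchangeable, and the pinning argument [13] applies. Let $a_m\in[0,\ln q]$ be the conditional entropy of $X_{m+1}$ given $X_1,\dots,X_m$, averaged over the vertices. The chain rule and exchangeability give

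$$\mathbb E\,\mathrm{KL}\Big(\pi\Big\|\prod_j\pi_j\Big)=\frac1T\sum_{r=0}^{T-1}\sum_{m=0}^{n-1}(a_r-a_{r+m})\le\frac{n^2\ln q}{2T},$$

because the sum over $r$ telescopes. Markov's inequality and $N\ge T$ complete Step 2.

*Step 3: transfer to $P_s$.* Any two laws satisfy

$$P(\mathcal B)\ln\frac1{P'(\mathcal B)}\le\mathrm{KL}(P\|P')+\ln2.$$

Adjoining $\ell,r,U,z$ by the same rule does not change the relative entropy. Steps 1 and 2 therefore give, for $T>C_1$,

$$\frac1{SN}\sum_{s<S}\sum_iP_s(\mathcal B_i)\le\frac{2+\Lambda\ln q}{\ln(T/C_1)}.$$

We choose $T$ to make this at most $\varepsilon$. The expected number of vertices that are not good is then at most $4\varepsilon N$.

### D. The cavity equations at good vertices

Below, $C$ denotes constants depending only on $c,K,q,D$. We write $f\simeq g$ if $f-g$ is within $C/y$ of a constant function.

Let $i$ be good. A neighbour $j$ is not constrained by $A$, and changing its spin changes the energy by at most $1+D$. Hence $\pi_j\ge q^{-1}\exp[-y(1+D)]$, so that $\prod_j\pi_j\ge\rho$. By condition 4 and Pinsker's inequality, $\pi/\prod_j\pi_j$ lies in $[1/2,3/2]$.

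Put $g_j=-y^{-1}\ln\pi_j$. Once $\tau_i$ and $\tau_W$ are fixed, the terms of the energy involving $i$ factor out of (7). Consequently, for $\Gamma=G'$ and for $\Gamma=G'-e$ with $e\ni i$,

$$F_{\Gamma,\{i\}\cup W}(\tau_i,\tau_W)\simeq\psi_i(\tau_i)+\sum_{e'\in\Gamma,\ e'\ni i}\psi_{e'}(\tau_{e'})+\sum_{j\in W}g_j(\tau_j).\tag{11}$$

By (8), the function $F$ of a subset of these spins is obtained by minimising over the others, up to an error $C/y$. Taking $\Gamma=G'-e$ gives $\phi_{j\to e}\simeq g_j$ for $j\in e\setminus i$. This holds for every edge at $i$, so (9) and (11) give

$$\phi_{i\to e}\simeq h_i-u_{e\to i},\qquad F_{G',i}\simeq h_i,\qquad F_{G',e}\simeq\psi_e+\sum_{j\in e}\phi_{j\to e}.$$

Call an edge good if all its vertices are good. For such an edge, the first and third relations give $F_{G',e}\simeq h_e$. By (8) we also have $0\le\min F_{G',X}\le|X|y^{-1}\ln q$. Hence, at good vertices and good edges,

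$$|\hat h_i-F_{G',i}|\le C/y,\qquad|\hat h_e-F_{G',e}|\le C/y,\qquad R_e\le C/y.\tag{12}$$

The last bound follows from the first two and (8). Condition 3 also gives $\hat h_i(\sigma_i)\le C/y$.

We bound the remaining terms by (6) and Jensen's inequality. The result is

$$\mathbb E\Big[\sum_i(1+d_i)\hat h_i(\sigma_i)+\sum_eR_e\Big]\le\xi N,\qquad\xi=C/y+O(\varepsilon^{1/4}).\tag{13}$$

### E. The edge terms

To control $\hat h_e(\sigma_e)$ we compare $\sigma$ with a second configuration. Given all previous choices, draw $w\in[q]^U$ with probability $Z(A\cap\{\tau_U=w\})/Z(A)$. Let $\tau^*$ minimise $H_{G'}$ on $A\cap\{\tau_U=w\}$.

By (7), the conditional probability that $\tau^*_X=a$ is at most $\exp[-yF_{G',X}(a)]$. The conditional mean of $yF_{G',X}(\tau^*_X)$ is therefore at most the entropy of $\tau^*_X$, which is at most $|X|\ln q$. Together with (12) and (6), this gives $\mathbb E\Delta_u(\tau^*)\le\xi N$, after enlarging the constants in $\xi$.

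By (3), $E_u\ge H(\tau^*)-\Delta_u(\tau^*)\ge H_{\min}-\Delta_u(\tau^*)$. Applying (3) to $\sigma$ now gives

$$\sum_e\hat h_e(\sigma_e)\le k+\Delta_u(\tau^*)+\sum_i(1+d_i)\hat h_i(\sigma_i).$$

With (13) we obtain $\mathbb E\Delta_u(\sigma)\le(\delta+3\xi)N$. The choices of $\varepsilon$, $y$ and $\delta$ make this at most $\eta N$. This proves Proposition 5. ∎

## IV. Absence of the $y=\infty$ phase

### A. Proof of Theorem 1

Apply Proposition 5 with accuracy $\eta/4$, and with $t+k+1$ in place of $t$. For large $N$ this is allowed for all $k\le\delta N/3$. The list has at most $M_k=q^{(\Lambda+1)(T+2k+t+1)}$ members.

Say that the list *catches* $\sigma$ if it contains some $u$ with $\Delta_u(\sigma)\le\eta N/2$. Let $\mathcal E_k$ be the set of $G\in\mathcal T$ for which some $\sigma\in\Omega(k)$ is caught with probability less than $1/2$. On $\mathcal E_k$, let $\sigma(G)$ be the lexicographically first such configuration.

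For this choice the expectation in Proposition 5 exceeds $\eta N/4$. Hence $\mathbb P(\mathcal E_k)<\exp(-t-k-1)$. The sum of these probabilities over $k$ is less than $\exp(-t)$.

Fix $G\in\mathcal T$ outside all the $\mathcal E_k$. Run the procedure and let $u$ be a uniform member of the list. Then

$$\mathbb P\big(\Delta_u(\sigma)\le\eta N/2\big)\ge\frac1{2M_k}\qquad\text{for every }\sigma\in\Omega(k).\tag{14}$$

We take independent copies $u^1,\dots,u^n$ of $u$. A union bound over $\sigma$ would require $n$ to grow with $N$, so we use the linear form of (2) instead.

Write $\Delta_u(\sigma)=\langle v_u,\varphi(\sigma)\rangle$. Here $\varphi(\sigma)$ lists the indicators of all possible values of the $\sigma_i$ and $\sigma_e$, and $v_u$ lists the corresponding terms of (2). On $\mathcal T$ both vectors have Euclidean norm $O(\sqrt N)$.

Let $\chi$ equal $0$ below $\eta N/2$, equal $1$ above $\eta N$, and be linear in between. Its Lipschitz constant is $2/(\eta N)$. With independent uniform signs $\zeta_m$, the symmetrisation and contraction inequalities [18] give

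$$\mathbb E\max_\sigma\Big[\frac1n\sum_m\chi(\Delta_{u^m}(\sigma))-\mathbb E\chi(\Delta_u(\sigma))\Big]\le\frac4{\eta Nn}\,\mathbb E\max_\sigma\Big\langle\sum_m\zeta_mv_{u^m},\varphi(\sigma)\Big\rangle.$$

By the Cauchy–Schwarz inequality the right-hand side is $O(1/(\eta\sqrt n))$. By (14), $\mathbb E\chi(\Delta_u(\sigma))\le1-1/(2M_k)$ on $\Omega(k)$.

Thus, for some $n=O(1+M_k^2/\eta^2)$, there is a sample whose empirical mean is below one for every $\sigma\in\Omega(k)$. Each such $\sigma$ then has $\Delta_{u^m}(\sigma)<\eta N$ for some $m$. Finally, $n\le\exp[Y(k+t)]$ for a suitable $Y$. ∎

### B. Proof of Theorem 2

From here on $K=q=2$, and we work on $\mathcal T$. Call $\tau$ a *mixture* of $\sigma^1,\dots,\sigma^n$ if, on each vertex and on each edge, it agrees with at least one of them.

Suppose that $\Delta_u(\sigma^m)\le\varepsilon N$ for all $m$. The terms of (2) are nonnegative, so every mixture satisfies $\Delta_u(\tau)\le n\varepsilon N$. By (3),

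$$H(\tau)\le H(\sigma^m)+(n+1)\varepsilon N\qquad\text{for every }m.\tag{15}$$

Put

$$\theta=\frac{\eta^2}{4\kappa},\qquad n=2^{\lfloor1/\theta\rfloor}+1,\qquad\varepsilon=\frac{\eta}{2(n+1)}.$$

We claim that among any $n$ configurations $\sigma^1,\dots,\sigma^n$ with $\Delta_u\le\varepsilon N$, two are $\eta$-linked.

Group the vertices into *blocks*. Two vertices share a block if their columns $(\sigma_i^1,\dots,\sigma_i^n)$ are equal or opposite. On any block the $n$ configurations have at most two different restrictions. Fewer than $1/\theta$ blocks have more than $\theta N$ vertices. Hence two of the configurations, say $\sigma^1$ and $\sigma^2$, agree on all these large blocks.

For each $i$ with $\sigma_i^1\ne\sigma_i^2$, let $J_i=\{m:\sigma_i^m=\sigma_i^2\}$. Starting from $\sigma^1$, flip these spins in groups having the same set $J_i$, in order of nonincreasing $|J_i|$.

After each complete group, the current configuration $\tau$ is a mixture. To see this, note that on an edge $ij$ it agrees with $\sigma^1$ or $\sigma^2$ unless one end, say $i$, has been flipped while $j$ is still waiting. In that case $J_i\ne J_j$ and $|J_i|\ge|J_j|$, so there is some $m\in J_i\setminus J_j$. Since spins take only two values, $\tau$ agrees with $\sigma^m$ on the edge.

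By (15), the energy between groups is at most $H(\sigma^1)+\eta N/2$. Each group lies in a block of at most $\theta N$ vertices. Flipping any part of it changes the energy by at most the sum of $1+d_i$ over the group, which is at most $\sqrt{\theta\kappa}\,N=\eta N/2$. This proves the claim.

Theorem 1 with accuracy $\varepsilon$ now gives $\mathcal N_\eta(k)\le(n-1)\exp[Y(k+t)]$ for $k\le\delta N$. For larger $k$ we use $\mathcal N_\eta(k)\le2^N\le2^{k/\delta}$. Enlarging $Y$ completes the proof. ∎

### C. Proof of Theorem 3

We use independent sets, and write $\alpha$ for their maximum size. Apply Theorem 1 with an accuracy $\varepsilon$ to be chosen, and decrease $\delta$ so that $\delta\le\varepsilon$. For $k>\delta N$ the at most $2^N$ patterns $(I,\emptyset)$ suffice, so let $k\le\delta N$.

Fix one bias system $u$. Let $\mathcal A$ be the family of independent sets of size at least $\alpha-k$ with $\Delta_u\le\varepsilon N$. It is enough to find one pattern for each nonempty $\mathcal A$.

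Choose $I_1\in\mathcal A$. Keep choosing further members as long as one of them has more than $\eta N/4$ vertices outside the union of those already chosen. This produces $I_1,\dots,I_n$ with $n\le1+4/\eta$. Let $B$ be their intersection and $X$ their union. For $m\ge2$ put

$$P_m=\Big(\bigcap_{l<m}I_l\Big)\setminus I_m,\qquad P'_m=I_m\setminus\bigcup_{l<m}I_l.$$

The sets $P_m$ partition $I_1\setminus B$, and the sets $P'_m$ partition $X\setminus I_1$.

We first match $P_m$ into $P'_m$, following the idea of Hajnal's lemma [19]. Let $P\subseteq P_m$. All neighbours of $P$ in $I_m$ lie in $P'_m$. Replacing them by $P$ turns $I_m$ into another independent set, so there are at least $|P|-k$ of them. By the defect form of Hall's theorem, all but $k$ vertices of $P_m$ can be matched into $P'_m$. Let $M$ be the union of these matchings. Then $|B|+|M|\le|I_1|\le\alpha$.

Next we show that $P'_m$ is almost exhausted as well. Consider $(I_m\setminus P'_m)\cup P_m$. On $P_m\cup P'_m$ it agrees with all of $I_1,\dots,I_{m-1}$. At every other vertex it agrees with $I_m$ and with at least one earlier set. It is therefore a mixture, and (15) gives

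$$|P'_m|\le|P_m|+(n+1)\varepsilon N.$$

Hence at most $n(n+3)\varepsilon N$ vertices of $X\setminus B$ are unmatched.

Finally let $I\in\mathcal A$. Let $w$ be the number of its vertices that lie neither in $B$ nor on an edge of $M$. Then $w\le\eta N/4+n(n+3)\varepsilon N$. The number of vertices of $B$ and edges of $M$ missed by $I$ is

$$|B|+|M|-|I|+w\le k+w.$$

So $I$ violates at most $k+2w$ prescriptions of $(B,M)$. This is at most $\eta N$ when $\varepsilon$ is small enough in terms of $\eta$. ∎

## V. Growth at large connectivity

We prove Theorem 4 by perturbing the disorder, a method used for mean-field spin glasses in [20]. The rigidity argument is of the kind used in [2]. Put $a=1-x_c(c)$. Frieze's theorem [21] gives $a=(2+o_c(1))\ln c/c$, where $o_c(1)\to0$ as $c\to\infty$.

*Kernels.* With probability tending to one, every independent set $J$ with $\big||J|/N-a\big|\le1/c$ contains a *kernel*. By this we mean a set $C\subseteq J$ with $|C|\ge aN/2$ in which every vertex of $G$ has either no neighbour or at least six.

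To prove this, start from $C=J$. While some vertex has between one and five neighbours in $C$, delete those neighbours. If the process stops before $r=\lceil|J|/100\rceil$ steps, it has found a kernel. Otherwise there are $r$ vertices outside $J$ with no neighbour in a certain subset of $J$ of size at least $0.9|J|$.

For $|J|=jN$, the expected number of such structures is at most

$$\binom N{jN}\,2^{jN}\binom Nr\exp\big[-cj^2N/2-0.9cjr+o(N)\big]=\exp\big[-(0.008+o_c(1))jN\ln c\big].$$

For large $c$, the sum of these bounds over $|J|$ tends to zero.

*Rigidity.* A standard first-moment bound gives $\theta=\theta(c)>0$ such that, with probability tending to one, every nonempty set of $m\le2\theta N$ vertices spans fewer than $2m$ edges. Let $C$ be a kernel and $I$ an independent set. We claim that

$$|C\setminus I|\le\theta N\quad\Longrightarrow\quad|C\setminus I|\le2(\alpha-|I|).\tag{16}$$

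Put $R=C\setminus I$, and let $X$ be the set of vertices of $I$ adjacent to $C$. Each vertex of $X$ has at least six neighbours in $R$. If $|X|>|R|/2$, then $R$ together with $\lceil|R|/2\rceil$ vertices of $X$ spans too many edges. So $|X|\le|R|/2$. The independent set $(I\setminus X)\cup C$ then has at least $|I|+|R|/2$ elements, which gives (16).

Take $\eta=\theta/8$ and $k=\delta N$, where $\delta<\min\{\theta/8,1/(2c)\}$ is small. Let $\mathcal F$ be a maximal family of pairwise unlinked independent sets of size at least $\alpha-k$. Fix a kernel in each member.

Every independent set $I$ of size at least $\alpha-k$ is linked to some $J\in\mathcal F$. By Section II, the path can be taken through independent sets of size at least $\alpha-k-\eta N-1$. Along it, the number of missing vertices of the kernel $C$ of $J$ starts at zero and changes by at most one per step. By (16) it never reaches $\theta N$. Applying (16) at the end of the path gives

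$$|C\setminus I|\le2k.\tag{17}$$

*Adding edges.* Add each pair as an edge independently with probability $\gamma/N$, where $\gamma=c\delta/(2a)$. In the new graph, a fixed set of $\lfloor Nc/(c+\gamma)\rfloor$ vertices induces a random graph of connectivity $c+o(1)$. The independence ratio of the new graph is therefore at least $ac/(c+\gamma)-o(1)\ge a-\delta/2-o(1)$.

With probability tending to one, the new graph thus has an independent set of size at least $\alpha-k$. By (17), the added edges inside one of our kernels then contain no matching larger than $2k$.

This is unlikely for any fixed kernel. Take two disjoint subsets of it of size $\lfloor aN/4\rfloor$, and match the vertices of the first greedily into the second. For small $\delta$, while at most $2k$ pairs have been formed, each vertex has at least $aN/5$ available partners. It is therefore matched with conditional probability at least $\gamma a/6$.

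A binomial variable with parameters $\lfloor aN/4\rfloor$ and $\gamma a/6$ has mean $(ac/48+o(1))k$, which exceeds $16k$ for large $c$. By Chernoff's bound it is at most $2k$ with probability at most $\exp(-2k)$. A union bound over the kernels now gives

$$\mathbb P\big(|\mathcal F|<\exp k\big)\le\exp(-k)+o(1).$$

Since $\mathcal N_\eta(k)\ge|\mathcal F|$, Theorem 4 follows. ∎

## VI. Discussion

We have shown that, at every connectivity and every fixed resolution, the minimum vertex covers of a random graph occupy a number of states that is bounded in probability. The number of excited states grows at most exponentially in the excitation energy. The covers themselves are exponentially numerous. Theorem 3 locates this degeneracy, up to $\eta N$ exceptions, in the choice of one end of each matched pair.

The proof also explains the contrast with $K$-sat noted in [6]. Theorem 1 holds for both problems: few approximate cavity solutions describe all the ground states. What differs is the constraint problem left by each solution. In satisfiable $K$-sat, the zero bias system describes every satisfying assignment, and the remaining constraints can shatter. For two-body Ising models the remaining constraints involve two Boolean variables each, and Section IV B shows that they support only boundedly many macroscopic states.

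Our results have three limitations. Clusters separated only by subextensive barriers are not distinguished, so there is no conflict with the slow growth of the cluster number seen in [7]. The bound $Y(c,\eta)$ diverges as $\eta\to0$ and does not determine the value $y^*$ of the one-step solution. Finally, the exponential lower bound is proved only for large $c$ and extensive $k$. We expect it to hold for every $c>\mathrm e$.
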